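# A Residual Bootstrap for Autoregressions without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth functions of the empirical autocorrelations of an autoregression of finite or infinite order with i.i.d. innovations. The residual bootstrap is shown to give asymptotically exact confidence intervals if the residuals are drawn without replacement and come from a mildly robust fit, whose order may depend on the data. No domain of attraction is assumed. For finite order this holds for every continuous innovation distribution, and for ARMA processes a moment of arbitrarily small order suffices. For a least-squares fit of finite order the critical moment turns out to be 2/3. For a process started at its median level, a slightly enlarged interval keeps its level uniformly over all continuous distributions.

## 1. Introduction

We consider an autoregression of finite or infinite order,

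$$X_t=\sum_{j=1}^\infty a_jX_{t-j}+\varepsilon_t ,\tag{1.1}$$

under the following two assumptions.

**(A1)** The innovations $\varepsilon_t$ are i.i.d. with a continuous distribution function $F$.

**(A2)** $\sum_j j|a_j|<\infty$, and $A(z)=1-\sum_j a_jz^j$ has no zero with $|z|\le1$.

The innovations need not be centered, so an intercept is included. Write $1/A(z)=\sum_{j\ge0}\alpha_jz^j$ and $\gamma(h)=\sum_j\alpha_j\alpha_{j+|h|}$. The autocorrelations $r_h=\gamma(h)/\gamma(0)$ are then defined for every $F$. They are estimated by

$$\hat r_h=\sum_{t=1}^{T-h}(X_t-\bar X)(X_{t+h}-\bar X)\Big/\sum_{t=1}^T(X_t-\bar X)^2 .$$

Put $r=(r_1,\dots,r_K)$. Throughout, $g$ is a real function which is twice continuously differentiable near $r$, with $\nabla g(r)\ne0$. Examples of $g(r)$ are autocorrelations, partial autocorrelations and the coefficients of an autoregressive fit of given order.

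Kreiss (1997) proved that the residual bootstrap, based on a fit of data-dependent order, is consistent for $g(\hat r)$. He needs only $\sum|a_j|<\infty$, but eight moments, or four for a wild bootstrap. The results of Bühlmann (1997) and of Kreiss, Paparoditis and Politis (2011) also require at least four moments. Kreiss stresses that the normal limit of $\hat r$ does not involve $F$. This raises the question whether the bootstrap has to assume anything about $F$.

With infinite variance both the rate and the limit of $\hat r$ change (Davis and Resnick (1986)). Resampling with replacement fails already for the mean (Athreya (1987)), and the usual remedy is a smaller resample size (Davis and Wu (1997)). Closest to our subject are Cavaliere, Georgiev and Taylor (2016). They show that permuting residuals is valid for least-squares sieve estimates when $F$ is attracted to a stable law of index less than two. All of this work identifies limit distributions and needs regularly varying tails to do so.

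We show that neither moments nor regular tails are needed. One procedure, which uses no tail index, rate of convergence or resample size, gives asymptotically exact intervals (Theorem 3.1). The proof rests on an inequality which holds sample by sample: the bootstrap error is smaller than the error of the fitted coefficients by a factor $T^{-1/2}$. We then show that this is below the finest scale on which the distribution of $g(\hat r)$ can concentrate.

Several ideas come from earlier work. LePage and Podgórski (1996) showed for fixed-design regression, without moments, that permuted residuals approximate the distribution given the ordered errors in relative mean square; see also Toulis (2019). In (1.1) the design is itself built from the errors, and a relative error bound does not by itself give exact coverage. Conditional bootstrap validity is treated in general by Cavaliere and Georgiev (2020). Davis, Knight and Liu (1992) found that M-estimators converge faster than least squares in heavy-tailed autoregressions.

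Section 2 defines the procedure and Section 3 contains the main theorem. Section 4 shows why one has to condition and why least squares has to be modified. Section 5 gives bounds which are uniform in $F$. Most proofs are collected in Section 6.

## 2. The Bootstrap Procedure

We observe $X_{1-p},\dots,X_T$, where $p=p_{\max}(T)$ is the largest order considered. Two ways of starting the process are allowed.

**(A3)** One of the following holds.

(i) $(X_t:t\in\mathbb Z)$ is a strictly stationary solution of (1.1), $\varepsilon_t$ is independent of $(X_u:u<t)$, and $\Omega^2=\sum_{t\ge1}\big(\sum_{j\ge t}|a_jX_{t-j}|\big)^2<\infty$ almost surely.

(ii) $X_t=m/A(1)$ for $t\le-p$, where $m$ is a median of $F$, and (1.1) holds for $t>-p$.

The process $\sum_j\alpha_j\varepsilon_{t-j}$ satisfies (i) if $E|\varepsilon_1|<\infty$. It also does if the $a_j$ decay geometrically and $E\log^+|\varepsilon_1|<\infty$. Case (ii) is available for every $F$.

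Let $\bar\varepsilon$ be the mean of $\varepsilon_1,\dots,\varepsilon_T$, and put

$$s^2=\frac1T\sum_{t=1}^T(\varepsilon_t-\bar\varepsilon)^2,\qquad S=\sqrt T\,s,\qquad \tau(k)=\sum_{j>k}j|a_j| .$$

Note that $s^2\to\operatorname{Var}\varepsilon_1\in(0,\infty]$ almost surely. The fitted order $P$ is any function of the data with $1\le p_{\min}\le P\le p_{\max}$. For these deterministic bounds we assume

**(A4)** $p_{\max}^3\,E\min(1,\varepsilon_1^2/T)\to0$, and $s\,\tau(p_{\min})\to0$ in probability.

The coefficients $\hat a_1,\dots,\hat a_P$, together with an intercept $b_0$, minimize

$$\sum_{t=1}^T\Lambda\Big(X_t-b_0-\sum_{j=1}^Pb_jX_{t-j}\Big).\tag{2.1}$$

We put $\hat a_j=0$ for $j>P$. For the *Huber fit* (Huber (1973)), $\psi=\Lambda'$ is the identity clipped at $\pm\sqrt T$. Rescaling the data shows that any fixed multiple of $\sqrt T$ would do. For the *least-squares fit*, $\psi(x)=x$.

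Let $\hat\varepsilon_t=X_t-\sum_j\hat a_jX_{t-j}$, $1\le t\le T$, be the uncentered residuals. For a uniformly distributed permutation $\pi$ of $\{1,\dots,T\}$ define

$$X^*_t=X_t\quad(t\le0),\qquad X_t^*=\sum_{j=1}^P\hat a_jX^*_{t-j}+\hat\varepsilon_{\pi(t)}\quad(1\le t\le T).\tag{2.2}$$

Let $\hat r^*$ be the empirical autocorrelations of $X^*$, and let $r^*$ be computed from $\hat a$ as $r$ is from $a$. If the fitted polynomial has a zero in the closed unit disk, $r^*$ is defined arbitrarily. Denote by $G_T^*$ the bootstrap distribution function of $g(\hat r^*)-g(r^*)$ and by $q^*$ its quantile function. The interval of level $1-\beta$ is

$$I_T=\big[\,g(\hat r)-q^*(1-\beta/2),\ g(\hat r)-q^*(\beta/2)\,\big].$$

Let $\mathcal G$ be generated by $(X_t:t\le0)$ and the order statistics of $\varepsilon_1,\dots,\varepsilon_T$. The target of the bootstrap is

$$G_T(x)=\mathbb P\big(g(\hat r)-g(r)\le x\mid\mathcal G\big),$$

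with quantile function $q$.

## 3. Asymptotics for the Permutation Bootstrap

Let $d_2$ be the Mallows metric (Bickel and Freedman (1981)). For a sequence $b$ put $|b|_*=\sum_j(1+|j|)^{1/2}|b_j|$. With $\mu=\bar\varepsilon/A(1)$, the influence of the past is measured by

$$\kappa^2=\max_{1\le j\le p}\frac1{js^2}\sum_{i=0}^{j-1}(X_{-i}-\mu)^2,\qquad 
\zeta^2=\frac1{s^2}\sum_{t=1}^T\Big(\sum_{j\ge t,\ j>p}a_j(X_{t-j}-\mu)\Big)^2 .$$

Both are bounded in probability (Lemma 6.3), and $\zeta=0$ if the true order is at most $p$. Finally let

$$D=|\hat a-a|_*+\zeta/\sqrt T .$$

The following inequality holds for any coefficients $\hat a$ of order at most $p$, however they were obtained.

**Proposition 3.1** *Assume (A1)–(A3). For each $M$ there are $C,c,T_0>0$, depending only on $M$, $K$, $|a|_*$ and $|\alpha|_*$, with the following property. For every sample with $T\ge T_0$, $s>0$, $\kappa+\zeta\le M$ and $D\le c$, the fitted polynomial has no zero in the closed unit disk, and*

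$$d_2\big(\mathcal L^*(\hat r^*-r^*),\ \mathcal L(\hat r-r\mid\mathcal G)\big)\le\frac{C\,D}{\sqrt T}.$$

Our main result is

**Theorem 3.1** *Assume (A1)–(A4) and use the Huber fit. Then*

$$\sup_x|G_T^*(x)-G_T(x)|\to0\ \text{ in probability},\qquad \mathbb P\big(g(r)\in I_T\big)\to1-\beta .\tag{3.1}$$

*If $E\varepsilon_1^2<\infty$, the Huber fit equals the least-squares fit with probability tending to one, and $\sqrt T(\hat r^*-r^*)\Rightarrow\mathcal N(0,W)$ in probability, where $W$ is Bartlett's matrix.*

**Corollary 3.1** *Under (A1)–(A3), and for the Huber fit, (3.1) holds in each of the following cases.*

(a) *The true order is at most $p_{\min}$, and $p_{\max}$ is bounded. There is no further condition on $F$.*

(b) *The $a_j$ decay geometrically, as for causal invertible ARMA processes, $E|\varepsilon_1|^\nu<\infty$ for some $\nu>0$, $p_{\min}/\log T\to\infty$ and $\log p_{\max}/\log T\to0$.*

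(c) *$E\varepsilon_1^2<\infty$, $p_{\min}\to\infty$ and $p_{\max}=o(T^{1/3})$.*

**Proof:** We check (A4). In (a) use dominated convergence. In (b) take $\nu\le2$; then $E\min(1,\varepsilon_1^2/T)=O(T^{-\nu/2})$ and $s\le\max_t|\varepsilon_t|=O_P(T^{1/\nu})$. Case (c) is immediate. ∎

**Remark.** The orders in (b) do not depend on $\nu$. By (3.1), the quantiles $q^*$ are those of $G_T$ up to a vanishing change of level. Thus $I_T$ inherits whatever rate of convergence $\hat r$ has.

## 4. Limits of the Classical Approach

We first show that conditioning cannot be avoided. No method, including subsampling and the $m$ out of $n$ bootstrap, estimates the unconditional distribution for every $F$.

**Proposition 4.1** *Let $X_t=\varepsilon_t$. For every sequence of estimators $\hat G_T$ based on $X_1,\dots,X_T$ there is a continuous $F$, with $E|\varepsilon_1|^\nu<\infty$ for all $\nu<2$, such that $\sup_x|\hat G_T(x)-\mathbb P(\hat r_1\le x)|$ does not tend to zero in probability.*

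Next we determine how far one gets without clipping in (2.1).

**Theorem 4.1** *Assume (A1)–(A3), let the true order be at most $p_{\min}$, let $p_{\max}$ be bounded, and use the least-squares fit.*

(a) *If $E|\varepsilon_1|^{2/3}<\infty$, then (3.1) holds.*

(b) *There is a continuous $F$, with $E|\varepsilon_1|^\nu<\infty$ for all $\nu<2/3$, such that for $X_t=\varepsilon_t$, $P=1$ and $g(r)=r_1$ we have $\liminf_T\mathbb P(r_1\in I_T)=0$.*

## 5. Accuracy of the Bootstrap Proposal

Theorem 3.1 concerns a fixed $F$. For the mean, Bahadur and Savage (1956) showed that no useful interval is valid uniformly over all distributions. For autocorrelations the situation is different. We use start (ii), because in a stationary process a remote shock can outweigh the whole sample when $F$ varies with $T$.

**Theorem 5.1** *Assume (A1), (A2) and (A3)(ii), and use the least-squares fit. Put $\rho_T=p_{\max}^{3/2}/T+\tau(p_{\min})/\sqrt T$ and suppose $\sqrt T\rho_T\to0$. Then, uniformly over all continuous $F$,*

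$$d_2\big(\mathcal L^*(\hat r^*-r^*),\ \mathcal L(\hat r-r\mid\mathcal G)\big)=O_P(\rho_T).$$

*Let $h_T/\rho_T\to\infty$. For $0<\eta<u<1-\eta$, with probability tending to one uniformly in $F$,*

$$q(u-\eta)-h_T\le q^*(u)\le q(u+\eta)+h_T .\tag{5.1}$$

*Moreover $\ \liminf_T\,\inf_F\,\mathbb P\big(g(r)\in I_T+[-h_T,h_T]\big)\ge1-\beta$.*

**Remark.** In the setting of Corollary 3.1(a) one may take $h_T=(\log T)/T$. For ARMA processes with $p_{\min}$ and $p_{\max}$ of order $(\log T)^2$, one may take $h_T=(\log T)^4/T$.

## 6. Auxiliary Results and Proofs

The norm $|\cdot|_*$ is submultiplicative under convolution, and $|\alpha|_*<\infty$ by the weighted form of Wiener's lemma.

On $\mathbb R^T$, let $\|\cdot\|$ be the Euclidean norm and $H$ the projection which subtracts the mean. We call $x$ centered if $Hx=x$. Let $U$ be the cyclic shift, $(Ux)_t=x_{t-1}$, and let $L$ be the same shift with $(Lx)_1=0$. The operators $b(L)=\sum b_jL^j$ and $b(U)$ have norm at most $|b|_*$. Put $(\Pi x)_t=x_{\pi(t)}$, and let $\|\cdot\|_\Pi$ be the root mean square over $\pi$ of a scalar or of the norm of a vector.

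The first lemma contains moment computations of the type of Wald and Wolfowitz (1943).

**Lemma 6.1** *Let $T\ge4$, let $x,y$ be centered, $w\in\mathbb R^T$, $I\subset\{1,\dots,T\}$ and $b=(b_j)_{j\ge0}$. Suppose that $T$ does not divide $k$. Then*

$$\Big\|\sum_{t\in I}(\Pi x)_t(U^k\Pi y)_t\Big\|_\Pi\le\frac{C\|x\|\|y\|}{\sqrt T},\qquad \|\langle w,\Pi x\rangle\|_\Pi\le\frac{C\|w\|\|x\|}{\sqrt T},\tag{6.1}$$

$$\|(b(U)-b(L))\Pi x\|_\Pi\le\frac{|b|_*\|x\|}{\sqrt T},\qquad \|(\mathrm{Id}-H)b(L)x\|\le\frac{|b|_*\|x\|}{\sqrt T},\tag{6.2}$$

$$E_\pi\sum_{t:\,\pi(t)\in I}(U^k\Pi x)_t^2\le\frac{|I|\,\|x\|^2}{T-1}.\tag{6.3}$$

*In particular, (6.1) covers $\langle\Pi x,L^k\Pi y\rangle$ for all $k\ge1$.*

**Proof:** Let $\|x\|=\|y\|=1$ and $Z_t=x_{\pi(t)}y_{\pi(t-k)}$, with indices modulo $T$. The pair $(\pi(t),\pi(t-k))$ is uniform on pairs of distinct indices. This gives (6.3), and $E Z_t^2\le1/(T(T-1))$.

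For each $t$, at most three $t'$ have $\{t,t-k\}\cap\{t',t'-k\}\neq\emptyset$. For all others, inclusion-exclusion and centering give

$$EZ_tZ_{t'}=\frac{1+2\langle x,y\rangle^2-6\sum_ix_i^2y_i^2}{T(T-1)(T-2)(T-3)}\le\frac C{T^4}.$$

Summing proves the first part of (6.1). The second follows from $E\langle w,\Pi x\rangle^2=\|Hw\|^2/(T-1)$.

The vector $(U^j-L^j)x$ consists of at most $j$ distinct coordinates of $x$, and zeros. Hence $\|(U^j-L^j)\Pi x\|_\Pi^2\le j/T$. Since $U^jx$ is centered, the coordinates of $L^jx$ sum to at most $\sqrt j$ in modulus. These two facts give (6.2). ∎

Shifts by nonzero multiples of $T$ are not covered by (6.1) and (6.3). Below they always carry total weight $O(T^{-1/2})$, because $\sum_{|j|\ge T/2}|b_j|\le|b|_*\sqrt{2/T}$. We bound such terms trivially without further mention.

Consider triples $\theta=(b,x,w)$, where $b=(b_j)_{j\geq 0}$ has $b_0=1$, $x$ is centered and $w\in\mathbb R^T$. Put $\gamma_b(h)=\sum_jb_jb_{j+h}$ and

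$$y(\theta)=H\big(b(L)\Pi x+w\big),\qquad \Delta(\theta)=\Big(\frac{\langle y,L^hy\rangle}{\|y\|^2}-\frac{\gamma_b(h)}{\gamma_b(0)}\Big)_{h=1}^K .$$

We call $\theta$ *$M$-regular* if $|b|_*$, $\|x\|$ and $\sqrt T\|w\|$ are at most $M$, and $\|y(\theta)\|\ge1/M$ for every $\pi$.

**Lemma 6.2** *For $M$-regular $\theta,\theta'$ and $0\le h\le K$ we have, with $C=C(M,K)$,*

$$\big\|\langle y,L^hy\rangle-\|x\|^2\gamma_b(h)\big\|_\Pi+\|\Delta(\theta)\|_\Pi\le C/\sqrt T,\tag{6.4}$$

$$\|\Delta(\theta)-\Delta(\theta')\|_\Pi\le C\big(|b-b'|_*+\|x-x'\|+\|w-w'\|\big)/\sqrt T.\tag{6.5}$$

**Proof:** For arbitrary one-sided $b,b'$ and centered $x,x'$ put

$$R(b,x,b',x')=\langle Hb(L)\Pi x,\,L^hHb'(L)\Pi x'\rangle-\langle x,x'\rangle\sum_jb_{j+h}b_j' .$$

This is linear in each argument. We claim that $\|R\|_\Pi\le C|b|_*|b'|_*\|x\|\|x'\|/\sqrt T$. Within this error, (6.2) allows us to drop both factors $H$ and then to replace $L$ by $U$. The first inner product becomes $\sum_{i,j}b_ib_j'\langle\Pi x,U^{h+j-i}\Pi x'\rangle$. Its terms with $i=j+h$ are the ones subtracted, and (6.1) bounds the others.

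Now $R_h(\theta)=\langle y,L^hy\rangle-\|x\|^2\gamma_b(h)$ equals

$$R(b,x,b,x)+\big\langle Hw,(L^h+(L^h)^\top)Hb(L)\Pi x\big\rangle+\langle Hw,L^hHw\rangle .$$

The middle term is trilinear, and by (6.1) its norm is at most $C\|w\||b|_*\|x\|/\sqrt T$. The last term is at most $M^2/T$, and it changes by at most $2M\|w-w'\|/\sqrt T$ when $w$ is replaced by $w'$. Changing one argument at a time, we obtain (6.4) and (6.5) for $R_h$ in place of $\Delta$.

Finally, $\Delta_h=\big(R_h-R_0\gamma_b(h)/\gamma_b(0)\big)/\|y\|^2$. Both $\gamma_b(h)/\gamma_b(0)$ and $\|y\|^{-2}$ are bounded and Lipschitz on $M$-regular triples, uniformly in $\pi$. ∎

From now on we use the normalized quantities

$$e_t=(\varepsilon_t-\bar\varepsilon)/S,\qquad Y_t=(X_t-\mu)/S,\qquad v(b)=\Big(\sum_{j\ge t}b_jY_{t-j}\Big)_{t=1}^T .$$

The vector $e=(e_1,\dots,e_T)$ is centered with norm one, and $Y=(Y_1,\dots,Y_T)=\alpha(L)(e+v(a))$. By Minkowski's inequality, $\|v(b)\|\le\kappa|b|_*/\sqrt T$ for $b$ supported in $\{1,\dots,p\}$. The part of $a$ beyond lag $p$ contributes a vector of norm $\zeta/\sqrt T$ to $v(a)$.

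**Proof of Proposition 3.1:** Run (1.1) from the true past with the innovations $\varepsilon_{\pi(t)}$. The resulting series has the conditional law of the data given $\mathcal G$. In normalized form it equals $\alpha(L)\Pi e+w$, where $w=\alpha(L)v(a)$. Hence $\mathcal L(\hat r-r\mid\mathcal G)$ is the law of $\Delta(\theta)$ for $\theta=(\alpha,e,w)$.

We have $\|w\|\le C/\sqrt T$ and $\|\alpha(L)\Pi e\|\ge1/(1+|a|_*)$. By (6.2), $\theta$ is $C$-regular for $T\ge T_0$.

Put $d=\hat a-a$. For small $c$, a Neumann series shows that the fitted polynomial has a one-sided inverse $\hat\alpha$ with $|\hat\alpha-\alpha|_*\le CD$. In particular it has no zero in the closed unit disk. The normalized residuals are $e+\delta$, where

$$\delta=-d(L)\alpha(L)\big(e+v(a)\big)-v(d).$$

Here $\|v(d)\|\le(\kappa|d|_*+\zeta)/\sqrt T$, so $\|\delta\|\le CD$. Applying (6.2) to $d(L)\alpha(L)e$ gives in addition $\|(\mathrm{Id}-H)\delta\|\le C/\sqrt T$.

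Permutations fix constant vectors. Therefore the normalized bootstrap series is $\hat\alpha(L)\Pi\hat e+\hat w$, with

$$\hat e=e+H\delta,\qquad \hat w=\hat\alpha(L)\big((\mathrm{Id}-H)\delta+v(a)+v(d)\big).$$

Thus $\hat r^*-r^*=\Delta(\hat\theta)$ for $\hat\theta=(\hat\alpha,\hat e,\hat w)$. We have $\|\hat e-e\|+\|\hat w-w\|\le CD$ and $\|\hat w\|\le C/\sqrt T$. So $\hat\theta$ is $C$-regular for small $c$, and (6.5) finishes the proof. ∎

The same coupling applies to $g$. By (6.4), altering $g$ outside a neighbourhood of $r$ changes $G_T$ and $G_T^*$ by $O(1/T)$ when $D$ is small. We may therefore assume that $g$ has bounded first and second derivatives. Put $Z=g(r+\Delta(\theta))-g(r)$ and $Z^*=g(r^*+\Delta(\hat\theta))-g(r^*)$. Then

$$|Z^*-Z|\le C\|\Delta(\hat\theta)-\Delta(\theta)\|+C\|r^*-r\|\,\|\Delta(\theta)\|.$$

Under the conditions of Proposition 3.1 it follows that

$$\|Z^*-Z\|_\Pi\le CD/\sqrt T=C\,sD/S .\tag{6.6}$$

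**Lemma 6.3** *Assume (A1)–(A3) and $p=o(T)$. Then $\kappa+\zeta=O_P(1)$ and $s\zeta=O_P(1+s\tau(p))$. Moreover $\bar\varepsilon-m=O_P(s)$ for a median $m$. In case (ii) these bounds are uniform in $F$.*

**Proof:** After a shift we may assume $m=0$; by (A2) this keeps $\Omega$ finite. With probability tending to one, uniformly in $F$, at least $T/4$ of $\varepsilon_1,\dots,\varepsilon_T$ lie on each side of zero. Then $|\bar\varepsilon|\le2s$ and $T^{-1}\sum_{t=1}^T\varepsilon_t^2\le5s^2$.

Let $V=\max_{j\le p}j^{-1}\sum_{i<j}\varepsilon_{-i}^2$. Divide $\varepsilon_0^2,\dots,\varepsilon_{1-p}^2,\varepsilon_1^2,\dots,\varepsilon_T^2$ by their average. The resulting variables are exchangeable with mean one, so their running averages form a reverse martingale. Doob's inequality gives $V\le O_P(1)(5s^2+pV/T)$, whence $V=O_P(s^2)$.

In case (ii), for all $j\ge1$,

$$\Big(\sum_{i<j}X_{-i}^2\Big)^{1/2}\le\sum_l|\alpha_l|\sqrt{(j+l)V}\le|\alpha|_*\sqrt{jV}.$$

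Together with $\mu=O_P(s)$ this gives $\kappa=O_P(1)$ and $\zeta=O_P(\tau(p))$.

In case (i), the vector $(X_{1-p},\dots,X_0)$ differs from that of case (ii) by a vector whose norm is at most $|\alpha|_*$ times a copy of $\Omega$. This is $O_P(s)$, so again $\kappa=O_P(1)$. Finally $s\zeta\le\Omega+|\mu|\tau(p)$. ∎

The next proof uses local strong convexity of the Huber loss with a growing threshold, as in Sun, Zhou and Fan (2020).

**Lemma 6.4** *Assume (A1)–(A3).*

(a) *For the Huber fit, (A4) implies $sD\to0$ in probability.*

(b) *For the least-squares fit, $p^3/T\to0$ implies $D=O_P\big(p^{3/2}/\sqrt T+\tau(p_{\min})\big)$. In case (ii) this is uniform in $F$.*

**Proof:** In both cases $p^3/T\to0$. By Lemma 6.3 we may work on the event $\{\kappa+\zeta\le M\}\in\mathcal G$. Given $\mathcal G$ the innovations are in uniformly random order, so Lemma 6.1 applies to conditional moments.

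*The design.* Let $z$ be the matrix with columns $z_j=H(Y_{t-j})_{t=1}^T$, $1\le j\le p$. Then

$$z_j=H\big(L^j\alpha(L)e+w_j\big),$$

where $w_j$ is $\mathcal G$-measurable and $\|w_j\|\le C\sqrt{j/T}$. Put $\tilde z_j=U^j\alpha(U)e$. By (6.2), $\sum_j\|z_j-\tilde z_j\|^2=O_P(p^2/T)$. By (6.1),

$$\sum_{i,j}\big(\langle\tilde z_i,\tilde z_j\rangle-\gamma(i-j)\big)^2=O_P(p^2/T).$$

The matrix $(\gamma(i-j))$ has eigenvalues at least $(1+|a|_*)^{-2}$. So with probability tending to one, $\|zu\|\ge c\|u\|$ for all $u$.

*The score.* For least squares put $m_0=\bar\varepsilon$ and $J=\{1,\dots,T\}$.

For the Huber fit put $\sigma_T^2=E\min(\varepsilon_1^2,T)$, so that $p^3\sigma_T^2/T\to0$. Then $\hat\sigma^2=T^{-1}\sum\psi(\varepsilon_t)^2=O_P(\sigma_T^2)$, and we may assume $\hat\sigma\le\sqrt T/4$. In that case at least half of the $\varepsilon_t$ lie in $[-\sqrt T/2,\sqrt T/2]$. On this interval $x\mapsto T^{-1}\sum\psi(\varepsilon_t-x)$ has slope at most $-1/2$, so it has a zero $m_0$ with $|m_0|\le2\hat\sigma$. Put $J=\{t:|\varepsilon_t-m_0|\le\sqrt T/2\}$.

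In both cases $m_0$ is $\mathcal G$-measurable, and $\Psi=(\psi(\varepsilon_t-m_0))_{t=1}^T$ is centered. We have

$$\langle\Psi,z_j\rangle=\sum_l\alpha_l\langle\Psi,L^{j+l}e\rangle+\langle\Psi,w_j\rangle ,\tag{6.7}$$

so (6.1) gives $\|z^\top\Psi\|=O_P(\sqrt{p/T}\,\|\Psi\|)$. This is $O_P(\sqrt p\,s)$ for least squares. For the Huber fit it is $O_P(\sqrt p\,\sigma_T)$, because $\|\Psi\|\le3\sqrt T\hat\sigma$.

For the Huber fit we also have $|J^c|\le4\|\Psi\|^2/T=O_P(\sigma_T^2)$. By (6.3),

$$\sum_j\sum_{t\notin J}\tilde z_{j,t}^2=O_P\big(p(|J^c|+1)/T\big)=o_P(1).$$

The same sum for $z_j$ is then $o_P(1)$ as well. Consequently, with probability tending to one, $\sum_{t\in J}x_t^2\ge\|x\|^2/2$ for all $x$ in the span of the constants and $z_1,\dots,z_p$.

*The minimizer.* The following argument is deterministic and holds for all $P\in[p_{\min},p]$ at once. Let $\chi=H(\sum_{j>P}a_jX_{t-j})_{t=1}^T$. Since $\|Y\|\le C$ and $P\le\sqrt T$,

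$$\|\chi\|\le S\big(C\tau(p_{\min})/P+\zeta/\sqrt T\big).$$

The criterion (2.1) can be written as $\Phi(x)=\sum_t\Lambda(\varepsilon_t-m_0+\chi_t-x_t)$. Here $x$ is a free constant vector plus $S\sum_{j\le P}u_jz_j$, and $u_j=b_j-a_j$. The function $\psi$ is nondecreasing and 1-Lipschitz. Hence, for $\|x\|\le\sqrt T/2$ (for all $x$ in the least-squares case),

$$\langle\nabla\Phi(x),x\rangle\ge\sum_{t\in J}x_t^2-\langle\Psi,x\rangle-\|\chi\|\|x\|\ge\|x\|\Big(\frac{\|x\|}2-B\Big),\qquad B=\frac{\|z^\top\Psi\|}c+\|\chi\| .$$

For the Huber fit, $B=o_P(\sqrt T)$ by (A4) and Lemma 6.3. By convexity every minimizer satisfies $\|x\|\le2B$, and therefore

$$S\|u\|\le C\big(\|z^\top\Psi\|+\|\chi\|\big).\tag{6.8}$$

Now $|\hat a-a|_*\le\sqrt2\,(P\|u\|+\tau(p_{\min}))$, which gives (b). For the Huber fit it gives

$$sD=O_P\big(p^{3/2}\sigma_T/\sqrt T+s\tau(p_{\min})+p\,s\zeta/\sqrt T\big)=o_P(1).\qquad ∎$$

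By (6.6), the bootstrap error for the Huber fit is thus $o_P(1/S)$. It remains to show that $G_T$ does not concentrate on this scale.

**Lemma 6.5** *Assume (A1)–(A3) and $p=o(T)$. For every sequence $\eta_T\downarrow0$,*

$$\omega_T=\sup_x\mathbb P\big(|g(\hat r)-x|\le\eta_T/S\ \big|\ \mathcal G\big)\to0\quad\text{in probability.}$$

*If $E\varepsilon_1^2<\infty$, then $\mathcal L(\sqrt T(\hat r-r)\mid\mathcal G)\Rightarrow\mathcal N(0,W)$ in probability.*

**Proof:** Put $\tilde g(Q_0,\dots,Q_K)=g(Q_1/Q_0,\dots,Q_K/Q_0)$, let $\lambda$ be its gradient at $(\gamma(0),\dots,\gamma(K))$, and define

$$\varphi_k=\sum_{h=0}^K\lambda_h\big(\gamma(k-h)+\gamma(k+h)\big),\qquad k\in\mathbb Z.$$

Since $\tilde g$ is homogeneous of degree zero, $\varphi_0=0$. The Fourier transform of $\varphi$ is $2|A(e^{ix})|^{-2}\sum_h\lambda_h\cos hx$, and $\lambda\ne0$. Hence $\|\varphi\|^2=\sum\varphi_k^2>0$.

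*Finite variance.* We use Theorem 7.2.2 of Brockwell and Davis (1991). It states that $\sqrt T(\hat r-r)\Rightarrow\mathcal N(0,W)$ for a stationary linear process with i.i.d. innovations of finite variance, $\sum|\alpha_j|<\infty$ and $\sum j\alpha_j^2<\infty$. Bartlett's formula gives $\nabla g(r)^\top W\nabla g(r)=\|\varphi\|^2/2>0$.

We couple by ranks, in the manner of Hájek (1961). Take an independent stationary process with the same $a$ and $F$, and let $(\alpha,e',w')$ be its triple. Sorting $e$ and $e'$ does not change the laws of $\Delta$. After sorting, $\|e-e'\|$ is the $d_2$-distance between two standardized empirical distributions of samples from $F$, so it tends to zero. Also $\|w-w'\|=O_P(T^{-1/2})$.

By (6.5), the two conditional laws $\mathcal L_T,\mathcal L_T'$ of $\sqrt T(\hat r-r)$ satisfy $d_2(\mathcal L_T,\mathcal L_T')\to0$ in probability. They are independent. Hence $\int f\,d\mathcal L_T-E\int f\,d\mathcal L_T'\to0$ in probability for bounded Lipschitz $f$. This proves the normal limit. Since $S/\sqrt T$ has a finite positive limit, $\omega_T\to0$ follows.

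*Infinite variance.* Now $\sqrt T=o_P(S)$. With the past held fixed, let $\mathbf y(x)$ be the centered data vector produced by an innovation vector $x$. It is affine in $x$, with linear part $H\alpha(L)$. Put $Q_h(x)=\langle\mathbf y(x),L^h\mathbf y(x)\rangle$ and $\Gamma(x)=\tilde g(Q(x))$.

Given $\mathcal G$, the variables $\Gamma(\varepsilon)=g(\hat r)$ and $\Gamma(\Pi\varepsilon)$ are i.i.d. Therefore

$$E\omega_T^2\le\mathbb P\big(S|\Gamma(\varepsilon)-\Gamma(\Pi\varepsilon)|\le2\eta_T\big).\tag{6.9}$$

Fix a large $N$ and put

$$J=\{t:|\varepsilon_t|\le N\},\qquad \xi_t=\big(\varepsilon_t-E(\varepsilon_1\mid|\varepsilon_1|\le N)\big)1_J(t),\qquad\varepsilon^0=\varepsilon-\xi .$$

Let $\mathcal H$ be generated by the past, $\pi$, $J$ and $\varepsilon^0$. Given $\mathcal H$, the $\xi_t$ with $t\in J$ are i.i.d., bounded, centered and continuously distributed. Since $\|\xi\|\le2N\sqrt T$, the $\mathcal H$-measurable quantity $S_0=\|H\varepsilon^0\|$ satisfies $S_0/S\to1$ in probability.

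We expand

$$Q_h(\varepsilon)=E(Q_h(\varepsilon)\mid\mathcal H)+\langle\nabla Q_h(\varepsilon^0),\xi\rangle+O_P(\sqrt T).$$

Indeed, the remainder is a centered quadratic form in $\xi$ whose matrix has bounded operator norm, so its conditional variance is $O(T)$. The gradient

$$\nabla Q_h(\varepsilon^0)=\alpha(L)^\top H\big(L^h+(L^h)^\top\big)\mathbf y(\varepsilon^0)$$

is $\mathcal H$-measurable with norm $O_P(S_0)$, so the linear term is $O_P(S_0)$. By (6.4), $Q_h(\varepsilon)/S_0^2\to\gamma(h)$ in probability. The mean value theorem now yields

$$S_0\Gamma(\varepsilon)=B_1+\langle u_1,\xi\rangle+o_P(1),\qquad u_1=S_0^{-1}\sum_h\lambda_h\nabla Q_h(\varepsilon^0),$$

with $\mathcal H$-measurable $B_1$ and $u_1$.

Next we identify $u_1$. By (6.2), $\mathbf y(\varepsilon^0)/S_0=\alpha(U)e+o_P(1)$ in norm. For any summable two-sided $b$, the vector $b(U)e$ is centered. Moreover $(L-U)b(U)e$ and $(L^\top-U^{-1})b(U)e$ each have at most one nonzero coordinate, of size $O_P(T^{-1/2})$. Approximating $\alpha$ by finite sequences, we may thus replace $L$ by $U$ and omit $H$ in the gradient. This gives $u_1=\varphi(U)e+o_P(1)$ in norm.

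The same argument applies to $\Pi\varepsilon$. Hence

$$S_0\big(\Gamma(\varepsilon)-\Gamma(\Pi\varepsilon)\big)=B+\langle u,\xi\rangle+o_P(1),\qquad u=\varphi(U)e-\Pi^\top\varphi(U)\Pi e+o_P(1),\tag{6.10}$$

with $\mathcal H$-measurable $B$ and $u$.

By (6.1), both parts of $u$ have squared norm tending to $\|\varphi\|^2$. Their inner product is $\sum_{k\ne0}\varphi_k\langle\Pi\varphi(U)e,U^k\Pi e\rangle$. It tends to zero by (6.1), applied given the data. So $\|u\|^2\to2\|\varphi\|^2$ in probability.

Because $\varphi_0=0$, (6.3) shows that each part, restricted to $J^c$, has expected norm at most $C\,\mathbb P(|\varepsilon_1|>N)^{1/2}+o(1)$. Therefore, with $C$ independent of $N$,

$$\limsup_T\ \mathbb P\Big(\sum_{t\in J}u_t^2<\|\varphi\|^2\Big)\le C\,\mathbb P(|\varepsilon_1|>N)^{1/2}.$$

Finally, $\sup_x\mathbb P(|\langle u,\xi\rangle-x|\le\eta\mid\mathcal H)\to0$ as $\eta\to0$, uniformly in $T$ and in unit vectors $u$ supported on $J$. If some $|u_t|\ge\sqrt\eta$, condition on the other coordinates and use the uniform continuity of the distribution function of $\xi_t$. Otherwise the Berry–Esseen theorem gives the bound $C_N\sqrt\eta$.

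By (6.9) and (6.10) we conclude that $\limsup_TE\omega_T^2\le C\,\mathbb P(|\varepsilon_1|>N)^{1/2}$. Let $N\to\infty$. ∎

**Proof of Theorem 3.1:** By Lemma 6.4(a), $D\to0$ in probability, and there is $\eta_T\downarrow0$ with $sD/\eta_T\to0$ in probability. Lemma 6.3, (6.6) and Lemma 6.5 give

$$\sup_x|G_T^*(x)-G_T(x)|\le\mathbb P_\pi\big(|Z^*-Z|>\eta_T/S\big)+\omega_T=o_P(1).$$

Hence, for every small $\eta>0$, we have $q(u-\eta)\le q^*(u)\le q(u+\eta)$ with probability tending to one. The largest atom of $G_T$ is at most $\omega_T$. Conditioning on $\mathcal G$ now gives the coverage statement.

Let the variance be finite. The normal limit follows from Proposition 3.1 and Lemma 6.5. In the proof of Lemma 6.4, $\max_t|\varepsilon_t-m_0|$, $\|\chi\|$ and $B$ are all $o_P(\sqrt T)$. So with probability tending to one no residual is clipped, and the Huber fit solves the normal equations. ∎

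**Proof of Proposition 4.1:** We work on the scale of $\sqrt T\hat r_1$. We may suppose that $\hat G_T$ is consistent for all continuous laws with bounded support, since otherwise there is nothing to prove. Let $F_0$ be uniform on $[-1,1]$, and put

$$F_k=(1-1/T_k)F_{k-1}+R_k/T_k,$$

where $R_k$ is uniform on $\{B_k\le|x|\le2B_k\}$ and $B_k=\sqrt{T_k}\log T_k$. Fix $F_{k-1}$, draw $T=T_k$ observations from $F_k$, and let $T$ grow.

With probability tending to $1/\mathrm e$, exactly one observation comes from $R_k$. Then the numerator of $\hat r_1$ is $O_P(B_k)$ and its denominator is at least $B_k^2/2$, so $\sqrt T\hat r_1\to0$. Thus the law of $\sqrt T\hat r_1$ eventually has Kolmogorov distance more than $1/6$ from $\mathcal N(0,1)$.

With probability tending to $1/\mathrm e$, no observation comes from $R_k$. Then we have a sample from $F_{k-1}$, and the estimate approaches $\mathcal N(0,1)$.

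We can therefore choose $T_k\ge T_{k-1}^2$ so large that, under $F_k$, the estimation error exceeds $1/8$ with probability at least $1/3$. The $F_k$ converge in total variation to a continuous $F$, and $T_k\|F-F_k\|_{TV}\to0$. So the inconsistency persists under $F$. Finally, $\sum_kB_k^\nu/T_k<\infty$ for $\nu<2$. ∎

**Proof of Theorem 4.1:** (a) As in the proof of Theorem 3.1, it suffices to show $sD\to0$. For finite variance this follows from Lemma 6.4(b), so let $s\to\infty$.

Here $\chi=0$, $\zeta=0$ and $\Psi=Se$. For $k\ge1$ we have $E(|\langle e,L^ke\rangle|\mid\mathcal G)\le\|e\|_1^2/(T-1)$. Also $\langle e,w_j\rangle=O_P(1/T)$ and $\|e\|_1\ge1$. Thus (6.7) and (6.8) give

$$sD=O_P\big(s\|e\|_1^2/T\big)=O_P\big(\|\varepsilon\|_1^2/(T^{3/2}S)\big).$$

For any $N$, Hölder's inequality yields

$$\|\varepsilon\|_1^2\le2N^2T^2+2\|\varepsilon\|\Big(\sum_t|\varepsilon_t|^{2/3}1\{|\varepsilon_t|>N\}\Big)^{3/2}.$$

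Divide by $T^{3/2}S$. The first term becomes $2N^2/s\to0$. In the second, $\|\varepsilon\|/S=O_P(1)$ by Lemma 6.3, and the remaining factor tends to $(E|\varepsilon_1|^{2/3}1\{|\varepsilon_1|>N\})^{3/2}$. Let $N\to\infty$.

(b) Put $T_1=4$, $T_{k+1}=2^{T_k^2}$, $B_k=T_k^{3/4}(\log T_k)^3$ and $f_k=T_k^{-1/2}/\log T_k$. Let $F$ be the law of $\xi+\sum_kB_kI^{(k)}$, where $\xi$ is uniform on $[0,1]$, $I^{(k)}$ is Bernoulli with mean $f_k$, and all are independent. For $\nu<2/3$ we have $\sum_kf_kB_k^\nu<\infty$, so the moment of order $\nu$ is finite.

Let $T=T_k\to\infty$. With probability tending to one, no indicator of index greater than $k$ equals one for $0\le t\le T$. Then $|X_t-B_kI_t|\le N=o(\sqrt{\log T})$, where $I_t=I_t^{(k)}$. Put $n=\sum_{t=1}^TI_t$ and $f=n/T$. In probability,

$$f/f_k\to1,\qquad n\to\infty,\qquad n^2/T\to0,\qquad S\sim B_k\sqrt n,\qquad N/S=o(f^2).$$

First apply (2.2) to the data $(I_t)$, with any coefficient $|\hat a|\le2f$. With probability tending to one, the residuals consist of $n$ ones, $n$ values $-\hat a$ and zeros. Since $n^2/T\to0$, we may also assume that after permuting, the nonzero entries are at distance at least five from each other and from both ends. The recursion then gives $X^*_1=0$, $X_T^*=O(f^4)$ and

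$$\sum X_t^*=n+O(f^4),\qquad\sum X_t^{*2}=n(1+O(f^2)),\qquad\sum X_{t-1}^*X_t^*-\hat a\sum X_t^{*2}=O(nf^4).$$

Since $r_1^*=\hat a$, it follows that

$$\hat r_1^*-r_1^*=-(1-\hat a)\frac f{1-f}+o(f^2),\qquad \hat r_1=-\frac f{1-f}+o(f^2).\tag{6.11}$$

The second formula is the same computation with $\hat a=0$.

Now pass from $B_kI_t$ to $X_t$, keeping $\hat a$ and $S$ fixed. The vectors in the triples of the proof of Proposition 3.1 change by $O(N\sqrt T/S)$. By (6.5), both statistics change by $O_P(N/S)=o_P(f^2)$. For $\hat r_1$ we condition here on the unordered pairs $(I_t,X_t)$. So (6.11) holds in probability for the actual data.

The least-squares coefficient is $\hat a=(\hat r_1+e_1Y_0)/\|z_1\|^2$. Since $e_1Y_0=O_P(1/T)$ and $\|z_1\|\to1$, we get $\hat a=-f(1+o_P(1))$. By (6.11), every fixed bootstrap quantile equals $\hat r_1-f^2+o_P(f^2)$. Both endpoints of $I_T$ are thus $f^2(1+o_P(1))$, whereas $r_1=0$. ∎

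**Proof of Theorem 5.1:** Let $F=F_T$ be any sequence of continuous laws. The bound on $d_2$ follows from Proposition 3.1 and Lemmas 6.3 and 6.4(b).

By (6.6) and Chebyshev's inequality, with probability tending to one,

$$G_T(x-h_T)-\eta\le G_T^*(x)\le G_T(x+h_T)+\eta\quad\text{for all }x.$$

This implies (5.1). On this event the enlarged interval covers $g(r)$ whenever

$$q(\beta/2+\eta)\le g(\hat r)-g(r)\le q(1-\beta/2-\eta).$$

The latter has conditional probability at least $1-\beta-2\eta$ given $\mathcal G$, and $\eta>0$ was arbitrary. ∎
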